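# The Fenchel-Young remainder and tilted convex duality by direct minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove two results of Carlier on proper lsc convex functions in real Hilbert spaces, each by minimizing a strongly convex function. His theorem on primal and dual attainment for tilted problems is obtained without his remainder inequality, and in a stronger form: whenever the duality gap is finite, the tilts can be taken arbitrarily small. The remainder inequality itself is read off from the classical estimate that constructs the resolvent, with no appeal to any theorem of convex analysis. For the inequality, the saving is in prerequisites only: once the resolvent is granted, we do not improve on the known two-line proof.

**Keywords:** Carlier's inequality, resolvent, Brøndsted-Rockafellar theorem, tilted duality, quadratic penalization.

## 1 The resolvent and the remainder from one estimate

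All Hilbert spaces are real, and their scalar products are written with a dot. For such a space $E$, we write $\Gamma_0(E)$ for the proper, lower semicontinuous (lsc), convex functions $E\to\mathbb R\cup\{+\infty\}$. To $u\in\Gamma_0(E)$ we attach
$$u^*(p):=\sup_{y\in E}\{p\cdot y-u(y)\},\qquad G_u(x,p):=u(x)+u^*(p)-p\cdot x\ \ge 0 .$$
The relation $p\in\partial u(x)$ means that $u(y)\ge u(x)+p\cdot(y-x)$ for all $y$, or equivalently that $G_u(x,p)=0$.

Carlier [6, Lemma 1.1] bounded $G_u$ from below in terms of the resolvent $(\mathrm{id}+\lambda\partial u)^{-1}$. Refinements are due to Bauschke, Singh and Wang [3]. The shortest proof we know is that of Combettes and Mayrand [7, Remark 4.3], whose computation goes back to Brézis and Haraux [4, p. 167]. In all of these, the existence of the resolvent (Minty [9], Moreau [10]) is a separate input. Here one convexity estimate gives both the resolvent and the bound. The estimate is classical. It is a form of Beppo Levi's inequality [8], familiar from the proof of the projection theorem, and resolvents are constructed in the same way in [1, Section 4.1].

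**Theorem 1.1.** *Let $u\in\Gamma_0(E)$, $x,p\in E$, $\lambda>0$, and set*
$$V(y):=2\lambda\big(u(y)-p\cdot y\big)+\|y-x\|^2 .$$

*(i) (Moreau) $V$ has a unique minimizer $x'$, and $x'$ is the only solution of*
$$p+\frac{x-x'}{\lambda}\in\partial u(x'). \tag{1.1}$$
*In other words, $x'=(\mathrm{id}+\lambda\partial u)^{-1}(x+\lambda p)$.*

*(ii) (Carlier) $G_u(x,p)\ge\frac1\lambda\|x-x'\|^2$.*

*Proof.* Suppose first that $u^*(p)<+\infty$. Since
$$V(y)\ge\|y-x\|^2-2\lambda u^*(p), \tag{1.2}$$
the number $m:=\inf V$ is finite. The function $V-\|\cdot\|^2$ is convex, so for $y,z\in E$ and $0<t<1$,
$$m\le V\big(ty+(1-t)z\big)\le tV(y)+(1-t)V(z)-t(1-t)\|y-z\|^2 .$$
Hence
$$\|y-z\|^2\le\frac{V(y)-m}{1-t}+\frac{V(z)-m}{t}. \tag{1.3}$$
With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $x'$ satisfies $V(x')=m$ because $V$ is lsc. With $z=x'$ and $t\to0$, (1.3) becomes
$$V(y)\ge V(x')+\|y-x'\|^2\qquad\text{for all }y\in E. \tag{1.4}$$
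Take $y=x$ and bound $V(x')$ by (1.2):
$$2\lambda\big(u(x)-p\cdot x\big)\ge2\|x-x'\|^2-2\lambda u^*(p).$$
This is (ii).

For (i), expanding the squares gives, whenever $u(z)<+\infty$,
$$V(y)-V(z)-\|y-z\|^2=2\lambda\Big[u(y)-u(z)-\Big(p+\frac{x-z}{\lambda}\Big)\cdot(y-z)\Big].$$
So (1.1) and (1.4) are the same condition on $x'$, and any point satisfying (1.4) is the only minimizer of $V$.

If $u^*(p)=+\infty$, then (ii) is trivial, and the proof of (i) needs only $m>-\infty$. Choose $a$ with $u(a)<+\infty$ and, by lower semicontinuity, $\rho>0$ such that $u\ge u(a)-1$ on the closed ball of center $a$ and radius $\rho$. Convexity along $[a,y]$ gives $u(y)\ge u(a)-1-\|y-a\|/\rho$ for every $y$. Thus $V$ is bounded below. $\square$

*Remark 1.2 (What is and is not simplified).* The proof uses only the definitions and the completeness of $E$. It needs no separation theorem, weak compactness, subdifferential sum rule or maximal monotonicity. If (i) is taken as known, however, what remains is (1.4) at $y=x$ followed by (1.2). These are the two inequalities of [7, Remark 4.3]. On that reading of the statement, we fall short of a simpler proof of (ii).

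## 2 The Brøndsted-Rockafellar theorem

Carlier's constructive form [6, Theorem 3.1] of the Brøndsted-Rockafellar theorem [5] follows as in his note.

**Corollary 2.1.** *Let $u\in\Gamma_0(E)$, $\varepsilon,\lambda>0$, and let $x,p\in E$ satisfy $G_u(x,p)\le\varepsilon$. With $x'$ as in Theorem 1.1 and $p':=p+(x-x')/\lambda$, one has $p'\in\partial u(x')$ and*
$$\|x-x'\|\le\sqrt{\lambda\varepsilon},\qquad\|p-p'\|\le\sqrt{\varepsilon/\lambda},\qquad u(x')+\frac\lambda2\|p'\|^2\le u(x)+\frac\lambda2\|p\|^2 .$$

*Proof.* The inclusion and the first two bounds restate Theorem 1.1. The last bound is $V(x')\le V(x)$, since $V(y)$ differs from $2\lambda u(y)+\|y-x-\lambda p\|^2$ by a constant. $\square$

## 3 Primal and dual attainment with arbitrarily small tilts

Fix Hilbert spaces $E,F$, a bounded linear map $A:E\to F$, and functions $f\in\Gamma_0(E)$, $g\in\Gamma_0(F)$. The gap between the minimization of $f+g\circ A$ and its Fenchel-Rockafellar dual is
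$$\bar\delta:=\inf_{(x,q)\in E\times F}\big\{f(x)+g(Ax)+f^*(A^*q)+g^*(-q)\big\}\in[0,+\infty].$$
It is finite exactly when both problems are feasible.

Carlier [6, Theorem 4.1] proves the conclusion below for $\delta>\bar\delta$. He selects a nearly optimal pair $(x,q)$ and applies the remainder inequality to both $f$ and $g$. Neither step is needed. It suffices to minimize a penalized problem and compare with an arbitrary feasible point, and this removes the threshold $\bar\delta$. Since Carlier's statement is vacuous for $\bar\delta=+\infty$, the following theorem contains his.

**Theorem 3.1.** *Assume $\bar\delta<+\infty$. For every $\delta>0$ there is $(h,k)\in E\times F$ with $\|h\|^2+\|k\|^2\le\delta$ such that the functions*
$$f_{h,k}(x):=f(x-h)-(A^*k+h)\cdot x,\qquad g_k(y):=g(y-k)$$
*satisfy*
$$\min_{x\in E}\big\{f_{h,k}(x)+g_k(Ax)\big\}=\max_{q\in F}\big\{-f_{h,k}^*(A^*q)-g_k^*(-q)\big\}\in\mathbb R, \tag{3.1}$$
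*both extrema being attained.*

*Proof.* On $H:=E\times F$, set $\Phi(x,y):=f(x)+g(y)$, and let $L$ be the graph of $A$. It is a closed subspace, with $L^\perp=\{(A^*q,-q):q\in F\}$. As $\bar\delta$ is finite, there are $\xi_0\in L$ and $\eta_0\in L^\perp$ with
$$\Delta:=\Phi(\xi_0)+\Phi^*(\eta_0)<+\infty .$$

For $\varepsilon>0$, let $(a,b)\in L\times L^\perp$ minimize
$$\Phi(a-\varepsilon b)+\frac\varepsilon2\big(\|a\|^2+\|b\|^2\big). \tag{3.2}$$
The minimizer is given by Theorem 1.1(i) on $L\times L^\perp$, with $x=p=0$ and $\lambda=1/\varepsilon$. Its optimality condition (1.1) says that, for all $(\alpha,\beta)\in L\times L^\perp$,
$$\Phi(a-\varepsilon b+\alpha-\varepsilon\beta)-\Phi(a-\varepsilon b)\ge-\varepsilon(a\cdot\alpha+b\cdot\beta)=(b-\varepsilon a)\cdot(\alpha-\varepsilon\beta).$$
Since $\alpha-\varepsilon\beta$ ranges over $H$, we get $b-\varepsilon a\in\partial\Phi(a-\varepsilon b)$. With
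$$\zeta:=\varepsilon(b-a),\qquad\xi:=(1-\varepsilon)a,\qquad\eta:=(1-\varepsilon)b,$$
this reads
$$\eta+\zeta\in\partial\Phi(\xi-\zeta),\qquad\xi\in L,\quad\eta\in L^\perp. \tag{3.3}$$

Because $a\perp b$, the minimum of (3.2) equals $\Phi(\xi-\zeta)+\|\zeta\|^2/(2\varepsilon)$. Because $\eta_0\perp\xi$, we have $\Phi(\xi-\zeta)\ge-\eta_0\cdot\zeta-\Phi^*(\eta_0)$. Comparison with the value of (3.2) at $(\xi_0,0)$ therefore gives
$$\frac{\|\zeta\|^2}{2\varepsilon}-\eta_0\cdot\zeta\le\Delta+\frac\varepsilon2\|\xi_0\|^2,
\quad\text{i.e.}\quad
\|\zeta-\varepsilon\eta_0\|^2\le2\varepsilon\Delta+\varepsilon^2\big(\|\xi_0\|^2+\|\eta_0\|^2\big).$$
So $\|\zeta\|^2\le\delta$ once $\varepsilon$ is small enough.

Finally, write $\zeta=(h,k)$, $\xi=(x,Ax)$ and $\eta=(A^*q,-q)$. The two components of (3.3) are $A^*q+h\in\partial f(x-h)$ and $k-q\in\partial g(Ax-k)$. With $r:=q-k$, they become
$$A^*r\in\partial f_{h,k}(x),\qquad-r\in\partial g_k(Ax).$$
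Adding the two corresponding Fenchel-Young equalities gives
$$f_{h,k}(x)+g_k(Ax)=-f_{h,k}^*(A^*r)-g_k^*(-r)\in\mathbb R .$$
Every primal value is at least every dual value, so (3.1) follows. $\square$

The construction of (3.3) with $\|\zeta\|^2\le\delta$ used only that $\Phi\in\Gamma_0(H)$, that $L$ is a closed subspace, and that $\Delta<+\infty$. It therefore also covers the general perturbation problem at the end of [6]. Let $\Phi\in\Gamma_0(E\times F)$ be such that neither $\Phi(\cdot,0)$ nor $\Phi^*(0,\cdot)$ is identically $+\infty$, and take $L=E\times\{0\}$. For the tilted function $\Phi_\zeta(w):=\Phi(w-\zeta)-\zeta\cdot w$, (3.3) says that $\eta\in\partial\Phi_\zeta(\xi)$. Hence $\Phi_\zeta(\xi)+\Phi_\zeta^*(\eta)=0$, and there are arbitrarily small $\zeta$ for which
$$\min_{x\in E}\Phi_\zeta(x,0)=\max_{q\in F}\,-\Phi_\zeta^*(0,q).$$

*Remark 3.2 (The hypotheses are needed).* Let $E=F=\mathbb R$ and $A=\mathrm{id}$. The example $f(x)=e^x$, $g=0$ has $\bar\delta=0$ and no primal solution, so $\delta=0$ cannot be allowed. If $f$ and $g$ are the convex indicators of $\{0\}$ and $\{1\}$, then $\bar\delta=+\infty$. The tilted primal problem is then feasible only if $h-k=1$, which forces $h^2+k^2\ge1/2$.

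*Remark 3.3 (Closest earlier work).* The inclusion in (3.3) is equivalent to $\zeta=\xi-(\mathrm{id}+\partial\Phi)^{-1}(\xi+\eta)$. The vectors $\zeta$ of this form make up the range of $\mathrm{id}-T$, where $T$ is the Douglas-Rachford operator of the indicator of $L$ and $\Phi$. After this identification, the existence of arbitrarily small $\zeta$ also follows from Moursi [11, Proposition 3.2], who extends finite-dimensional work of Bauschke, Hare and Moursi [2]. We therefore do not claim that fact as new. Moursi applies Minty's theorem to a vanishing regularization of $\mathrm{id}-T$, in the manner of Brézis and Haraux [4]. The proof above borrows the idea of a vanishing regularization, and replaces the operator theory by the minimization of (3.2).
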